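\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}

\title{Real-analytic costs with unique multi-marginal optimal plans on closed manifolds via a descent argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N\geq 2$ closed manifolds of arbitrary topology and positive dimensions, we construct a real-analytic cost for which the Monge-Kantorovich problem has exactly one optimal plan for every choice of absolutely continuous marginals. For $N=2$, smooth costs with this property were found by McCann and Rifford. The construction rests on a uniqueness theorem for the cost
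\[
\sum_{i<j}|x_i-x_j|^2,\qquad x_1,\ldots,x_N\in\R^{d+1},
\]
in which all the marginals are singular. Suppose that each marginal is compactly supported and has a density with respect to surface measure on finitely many graphs of $L$-Lipschitz functions on $\R^d$. The graphs may cross, or join up to form a closed hypersurface. Then the optimal plan and the Wasserstein barycenter are unique, for every $N$, provided that $L\leq 1/(3\sqrt d)$, or that $d=1$ and $L<1$. The planar bound is sharp. The general bound is sharp up to a factor of $3$ when $N\geq d+2$. We also show that the uniqueness theorem of Gangbo and McCann for strictly convex boundaries fails for three marginals.
\end{abstract}

\section{Introduction}
This work is concerned with multi-marginal transport problems whose solution is unique although it need not be given by a map. Let $N\geq2$ and $\mathcal N=\{1,\ldots,N\}$. For Borel probability measures $\mu_k$ on compact metric spaces $X_k$, let $\Pi(\mu_1,\ldots,\mu_N)$ be the set of probability measures on $\prod_{k=1}^NX_k$ whose $k$-th marginal is $\mu_k$. The Monge-Kantorovich problem for a continuous cost $c$ is
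\begin{equation}\tag{MKP}\label{MKP}
\inf\bigg\{\int c\,d\lambda\ :\ \lambda\in\Pi(\mu_1,\ldots,\mu_N)\bigg\}.
\end{equation}
The infimum is attained, and the minimizers are called \textit{optimal plans}. Uniqueness is usually obtained by showing that every optimal plan lies on a graph over $X_1$, by means of a \textit{twist} condition. On closed manifolds this route is not available for differentiable costs, because $c(\cdot,y)-c(\cdot,y')$ always has a critical point.

For $N=2$ there is a well developed theory of uniqueness without maps. Gangbo and McCann \cite{GM} proved uniqueness for the quadratic cost when one marginal has a density on the boundary of a strictly convex body. Their argument led to the \textit{sub-twist} condition \cite{AKM,CMN}, which on a closed manifold forces the topology of a sphere. McCann and Rifford \cite{McR} removed this restriction. On any two closed manifolds they constructed a $C^\infty$ cost whose optimal plan is unique for all absolutely continuous marginals. Moameni and Rifford \cite{MoR} call such costs \textit{uniquely minimizing}, and developed the notion of \textit{$c$-extremality} to study them.

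Much less is known for $N\geq3$. The theorem of Gangbo and \'Swi\c ech \cite{GS}, its counterpart for barycenters due to Agueh and Carlier \cite{AC}, and the twist condition on splitting sets of Kim and Pass \cite{KP} all produce maps. Moameni and Pass \cite{MP} gave examples of unique plans lying on several graphs. Our starting point is the paper \cite{AM} of Ahmadpoor and Moameni, who eliminate one marginal at a time and apply $c$-extremality to the reduced problems. In this way they prove uniqueness for the quadratic cost with three marginals on hypersurfaces. One marginal lies on nested strictly convex boundaries, and the other two lie on parallel hyperplanes. The hyperplanes are needed there because the reduced cost $\langle x,y\rangle+\psi(x+y)$ contains an unknown convex function $\psi$. Two questions are left open by this result. Can all the marginals be placed on closed hypersurfaces? And do closed manifolds carry smooth uniquely minimizing costs when $N\geq3$? To our knowledge, the second question was open even for three circles.

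In the present paper we answer both questions affirmatively. Theorem \ref{THM-MFD} states that for closed manifolds $M_1,\ldots,M_N$ of positive dimensions, the largest of which is $d$, there are real-analytic maps $F_k:M_k\to\R^{d+1}$ such that
\begin{equation}\label{COST-F}
c(x_1,\ldots,x_N)=\sum_{i<j}|F_i(x_i)-F_j(x_j)|^2
\end{equation}
has a unique optimal plan whenever all the marginals are absolutely continuous. As in \cite{McR}, it is in fact enough that they vanish on graphs of differences of convex functions. If the manifolds coincide, a single map $F$ serves for every $N$. For $N=2$ this strengthens the theorem of \cite{McR}, whose maps vanish to infinite order on the skeleton of a triangulation and are therefore not analytic.

The result is deduced from Theorem \ref{THM-MAIN}, which concerns the quadratic cost in $\R^{d+1}$. It gives uniqueness when each marginal is compactly supported and has a density on finitely many graphs of $L$-Lipschitz functions on $\R^d$, provided that
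\begin{equation}\label{SLOPE}
0<L\leq\frac{1}{3\sqrt{\min\{d,N\}}},\qquad\text{or}\qquad d=1\ \text{ and }\ 0<L<1.
\end{equation}
The bound does not depend on the number of graphs, and the graphs may intersect in any manner. For $N\geq3$, uniqueness can fail as soon as $L>1/\sqrt{\min\{d,N-2\}}$, and in the plane it can fail at $L=1$. Thus we find the critical slope exactly in the plane, and only up to an absolute factor in higher dimensions. Strict convexity cannot replace the condition on the slope: we give three strictly convex curves carrying densities with infinitely many optimal plans.

The proof treats all the marginals at once. If there are two optimal plans, then the minimizing set has a subset in which every point shares each of its coordinates with another point. We show that some such neighbor always has a strictly lower center of mass, and that an infinite descent is impossible. Following chains of this kind is an idea of \cite{McR}, and ordering them by a height function goes back to \cite{Mo,MoR}. From \cite{McR} we also take the device of pulling back the quadratic cost by almost everywhere injective maps. For two marginals on hyperplanes, a condition on the angles between the normals appears in \cite{AM2}. The main new ingredient is Proposition \ref{PROP-LOWEST}.

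Section \ref{SEC-PRE} fixes the notation and the class of marginals. Section \ref{SEC-DESC} contains the descent argument, and Section \ref{SEC-SHARP} the examples of non-uniqueness. Closed manifolds and barycenters are treated in Section \ref{SEC-APP}. Section \ref{SEC-APX} contains a measure-theoretic lemma and the classical facts that we quote.

\section{Preliminaries and sets of small slope}\label{SEC-PRE}
Let $d\geq1$. We write a vector $y\in\R^{d+1}$ as $(h(y),t(y))\in\R^d\times\R$, and put $e=(0,1)$. For $L>0$ consider the cones
\[
H_L=\{y:\ |t(y)|\leq L|h(y)|\},\qquad V_L=\{y:\ |h(y)|\leq L\,t(y)\}.
\]
The cone $V_L$ is closed and convex, and $t>0$ on $V_L\setminus\{0\}$. We abbreviate $V_L\cup(-V_L)$ by $\pm V_L$. An \textit{$L$-graph} is a set $\{t=g(h)\}$ where $g:\R^d\to\R$ is $L$-Lipschitz. The $d$-dimensional Hausdorff measure is $\mathcal H^d$, and $T\#\mu$ is the push-forward of $\mu$ by $T$.

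\subsection{The quadratic problem}
Let $X_1,\ldots,X_N\subseteq\R^{d+1}$ be compact and consider
\begin{equation}\label{QUAD}
\inf\bigg\{\int\sum_{i<j}|x_i-x_j|^2\,d\lambda\ :\ \lambda\in\Pi(\mu_1,\ldots,\mu_N)\bigg\}.
\end{equation}
For $x=(x_1,\ldots,x_N)$ put $z(x)=x_1+\cdots+x_N$. The cost equals $N\sum_k|x_k|^2-|z(x)|^2$, so \eqref{QUAD} amounts to maximizing $\int\frac12|z(x)|^2\,d\lambda$. By Kantorovich duality for continuous costs on compact spaces (see \cite{Ke,Pa2}), there are continuous potentials $\varphi_k:X_k\to\R$ with
\begin{equation}\label{DUAL}
\sum_{k=1}^N\varphi_k(x_k)\geq\frac12|z(x)|^2,\qquad x\in\prod_{k=1}^NX_k,
\end{equation}
such that every optimal plan is concentrated on the compact set $\mathcal S$ where equality holds. We call $\mathcal S$ the \textit{minimizing set}.

\subsection{The class of marginals}
\begin{definition}
A compact set $X\subseteq\R^{d+1}$ has \textit{slope at most $L$} if every $\xi\in X$ has a neighborhood $U$ such that $\xi'-\xi\in H_L$ for all $\xi'\in X\cap U$.
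\end{definition}

A compact subset of a finite union of $L$-graphs has slope at most $L$, since a small neighborhood of $\xi$ meets only those graphs which pass through $\xi$. An example is the boundary of a lens $\{g_-(h)\leq t\leq g_+(h)\}$ bounded by two $L$-graphs.

\begin{definition}
A Borel probability measure $\mu$ on $\R^{d+1}$ is \textit{$L$-regular} if for every convex Lipschitz function $u:\R^{d+1}\to\R$ and $\mu$-a.e.\ $\xi$ we have
\[
z-z'\in\pm V_L,\qquad\forall z,z'\in\partial u(\xi).
\]
\end{definition}

\begin{lemma}\label{LEM-REG}
If $X$ has slope at most $L$, then every probability measure $\mu\ll\mathcal H^d|_X$ is $L$-regular.
\end{lemma}
\begin{proof}
Let $X^n$ be the set of $\xi\in X$ such that $\xi'-\xi\in H_L$ whenever $\xi'\in X$ and $|\xi'-\xi|<1/n$. By McShane's extension theorem, a subset of $X^n$ of diameter less than $1/n$ lies in an $L$-graph. Hence $X$ is covered by countably many $L$-graphs.

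Parametrize one of them by $\Phi(a)=(a,g(a))$. By Rademacher's theorem, $g$ and $u\circ\Phi$ are differentiable outside a Lebesgue null set, whose image under $\Phi$ is $\mathcal H^d$-null. Let $a$ be a point of differentiability of both, and let $z\in\partial u(\Phi(a))$. Then $a$ minimizes $u\circ\Phi-\langle z,\Phi\rangle$, so
\[
h(z)+t(z)\nabla g(a)=\nabla(u\circ\Phi)(a).
\]
Two subgradients therefore satisfy $h(z-z')=-t(z-z')\nabla g(a)$, and $|\nabla g(a)|\leq L$.
\end{proof}

\section{A descent argument}\label{SEC-DESC}
Here is our main result for the quadratic cost. By Lemma \ref{LEM-REG}, it applies with $\mathcal R=\mathcal N$ when $\mu_k\ll\mathcal H^d|_{X_k}$ for all $k$.

\begin{theorem}\label{THM-MAIN}
Let $L$ satisfy \eqref{SLOPE}. For $k\in\mathcal N$, let $\mu_k$ be a probability measure on a compact set $X_k\subseteq\R^{d+1}$ of slope at most $L$. Assume that there is a non-empty set $\mathcal R\subseteq\mathcal N$ such that $\mu_k$ is $L$-regular for $k\in\mathcal R$, and $t$ is constant on $X_k$ for $k\notin\mathcal R$. Then \eqref{QUAD} has a unique solution $\lambda$.

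Moreover, for $k\in\mathcal R$ and $\mu_k$-a.e.\ $\xi$, the conditional measure of $\lambda$ given $x_k=\xi$ has finite support. If each $X_j$ is covered by $l_j$ $L$-graphs, this support has at most $\prod_{j\neq k}l_j$ points.
\end{theorem}

\begin{example}
The plan need not be a graph over any of the variables. Let $\xi$ be a bounded random vector in $\R^d$ with a density, let $U$ be uniform on $[0,1]$ and independent of $\xi$, and let $0<a_1<\cdots<a_N<1$. Put $x_k=(\xi,\mathbf 1_{\{U>a_k\}})$ and let $\mu_k$ be its law. The law of $(x_1,\ldots,x_N)$ minimizes each term of \eqref{QUAD}, so it is the unique optimal plan. No $x_k$ determines the other coordinates.
\end{example}

The proof of Theorem \ref{THM-MAIN} requires some convex analysis. We call $(w_k)_{k\in\mathcal N}$ a \textit{dominated family} if the functions $w_k:\R^{d+1}\to[0,\infty)$ are convex and
\begin{equation}\label{DOM}
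\sum_{k=1}^Nw_k(y)\leq\frac12|y|^2,\qquad y\in\R^{d+1}.
\end{equation}
A point where equality holds is a \textit{contact point}. Note that $w_k(0)=0$. Consequently, if $w_k(y)=0$ then $w_k$ vanishes on the segment $[0,y]$.

Each $x\in\mathcal S$ gives rise to such a family, namely
\begin{equation}\label{WK}
w^x_k(y)=\max_{\xi\in X_k}\big\{\langle\xi-x_k,z(x)+y\rangle-\varphi_k(\xi)+\varphi_k(x_k)\big\}.
\end{equation}
These are the conjugate potentials used in \cite{AC}, normalized at $z(x)$.

\begin{lemma}\label{LEM-W}
For $x\in\mathcal S$ the following assertions hold.
\begin{enumerate}
\item[(i)] The family $(w^x_k)$ is dominated.
\item[(ii)] If $x'\in\mathcal S$, then $y=z(x')-z(x)$ is a contact point and $x'_k-x_k\in\partial w^x_k(y)$ for all $k$. If $x'_k=x_k$, then $w^x_k(y)=0$.
\item[(iii)] If $t$ is constant on $X_k$, then $w^x_k$ vanishes on the line $\R e$.
\end{enumerate}
\end{lemma}
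\begin{proof}
The function $w^x_k$ is convex, and the choice $\xi=x_k$ shows that it is non-negative. Let $x'\in\prod_kX_k$ and $s=z(x')-z(x)$. By \eqref{DUAL}, which is an equality at $x$,
\[
\sum_{k=1}^N\big\{\langle x'_k-x_k,z(x)+y\rangle-\varphi_k(x'_k)+\varphi_k(x_k)\big\}\leq\langle s,y\rangle-\frac12|s|^2\leq\frac12|y|^2 .
\]
This proves (i). If $x'\in\mathcal S$ and $y=s$, both inequalities are equalities. Then each maximum in \eqref{WK} is attained at $x'_k$, which gives (ii). In case (iii), $w^x_k(y)$ does not depend on $t(y)$.
\end{proof}

The first inequality of the next lemma is a form of $c$-monotonicity.

\begin{lemma}\label{LEM-SUM}
Let $y$ be a contact point of a dominated family and let $\delta_k\in\partial w_k(y)$. Then $\sum_k\delta_k=y$, and
\begin{gather}
\Big\langle\sum_{k\in\mathcal P}\delta_k,\sum_{k\notin\mathcal P}\delta_k\Big\rangle\geq0,\qquad\forall\mathcal P\subseteq\mathcal N,\label{MONO}\\
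\sum_k|\delta_k|^2\leq|y|^2.\label{SQUARES}
\end{gather}
If in addition $L\leq1/(3\sqrt{\min\{d,N\}})$ and $y\in\pm V_L\setminus\{0\}$, then
\begin{equation}\label{FOURNINTHS}
L\sum_k|h(\delta_k)|<\frac49|t(y)|.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{DOM}, $\sum_k\delta_k$ is a subgradient of $\frac12|\cdot|^2$ at $y$, so it equals $y$. Let $a$ and $b$ be the two sums in \eqref{MONO}. Then
\[
\frac12|a|^2\geq\sum_{k\in\mathcal P}w_k(a)\geq\sum_{k\in\mathcal P}w_k(y)-\langle a,b\rangle .
\]
Adding the corresponding inequality for $b$ gives $\frac12|a|^2+\frac12|b|^2\geq\frac12|a+b|^2-2\langle a,b\rangle$, which is \eqref{MONO}. Equivalently,
\[
\Big|\sum_k\varepsilon_k\delta_k\Big|\leq|y|,\qquad\forall\varepsilon\in\{-1,1\}^N.
\]
Squaring and averaging over $\varepsilon$ yields \eqref{SQUARES}, and hence $\sum_k|h(\delta_k)|\leq\sqrt N|y|$.

For $\theta\in\R^d$, a suitable choice of the signs gives $\sum_k|\langle h(\delta_k),\theta\rangle|\leq|y||\theta|$. Integrating against the standard Gaussian measure, we get $\sqrt{2/\pi}\sum_k|h(\delta_k)|\leq\sqrt d\,|y|$. Thus
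\[
\sum_k|h(\delta_k)|\leq\sqrt{\tfrac\pi2\min\{d,N\}}\;|y|.
\]
Under the additional assumptions, $L\leq\frac13$ and $|y|\leq\frac{\sqrt{10}}3|t(y)|$. The left side of \eqref{FOURNINTHS} is then at most $\frac{\sqrt{5\pi}}9|t(y)|$, and $5\pi<16$.
\end{proof}

The following lemma will rule out an infinite descent.

\begin{lemma}\label{LEM-TWO}
Let $L$ satisfy \eqref{SLOPE} and let $x,x'\in\mathcal S$. If $z(x')-z(x)\in\pm V_L$ and $x'_k-x_k\in H_L$ for all $k$, then $x=x'$.
\end{lemma}
\begin{proof}
By Lemma \ref{LEM-W}, we may apply Lemma \ref{LEM-SUM} with $y=z(x')-z(x)$ and $\delta_k=x'_k-x_k$. In view of \eqref{SQUARES}, it suffices to show that $y=0$. In the first case of \eqref{SLOPE} this follows from \eqref{FOURNINTHS}, since $|t(y)|\leq L\sum_k|h(\delta_k)|$.

Let $d=1$ and $L<1$. Let $a$ be the sum of those $\delta_k$ for which $h(\delta_k)>0$, and $b$ the sum of the others. Then $a,b\in H_L$ and $h(b)\leq0\leq h(a)$, so that
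\[
0\leq\langle a,b\rangle\leq-(1-L^2)|h(a)||h(b)|.
\]
Hence $a=0$ or $b=0$. It follows that $y\in H_L\cap\pm V_L=\{0\}$.
\end{proof}

We now come to the key step, which will show that a descent can always be continued.

\begin{proposition}\label{PROP-LOWEST}
Let $L$ satisfy \eqref{SLOPE}. Let $(w_k)$ be a dominated family and let $Y\subseteq V_L\setminus\{0\}$ be a finite non-empty set of contact points. Then at least one of the functions $w_k$ has no zero in $Y+V_L$.
\end{proposition}
\begin{proof}
Suppose that each $w_k$ vanishes at some $q_k\in Y+V_L$. Then it vanishes on $[0,q_k]$.

\medskip\noindent\textit{Case 1: $L\leq1/(3\sqrt{\min\{d,N\}})$.}
Choose $y\in Y$ with $t(y)$ minimal. Replacing $w_k$ by $s^{-2}w_k(s\,\cdot)$ with $s=t(y)$, we may assume that $y=(p,1)$, where $|p|\leq L$. Since $q_k\in V_L$ and $t(q_k)\geq1$, the segment $[0,q_k]$ contains a point $(p_k,1)$ with $|p_k|\leq L$. Take $\delta_k\in\partial w_k(y)$. As $w_k(p_k,1)=0$, we have $w_k(y)\leq\langle h(\delta_k),p-p_k\rangle$. Summing over $k$ and using Lemma \ref{LEM-SUM},
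\[
\frac{1+|p|^2}2\leq|p|^2+L\sum_k|h(\delta_k)|<|p|^2+\frac49 .
\]
Thus $|p|>\frac13\geq L$, a contradiction.

\medskip\noindent\textit{Case 2: $d=1$ and $L<1$.}
Fix $L'\in(L,1)$, and let $e_1,e_2$ be the unit vectors in the directions $(-L',1)$ and $(L',1)$. We use the coordinates $(A,B)$ for the point $Ae_1+Be_2$. Then $V_L\setminus\{0\}$ lies in the interior of the quadrant $Q=\{A,B\geq0\}$, and
\begin{equation}\label{SKEW}
\frac12|y|^2=\frac12A^2+\frac12B^2+\rho AB,\qquad\rho=\langle e_1,e_2\rangle>0 .
\end{equation}
Let $y_i=(A_i,B_i)$, $i=1,\ldots,r$, be the minimal elements of $Y$ for the coordinatewise order, numbered so that
\[
0<A_1<\cdots<A_r,\qquad B_1>\cdots>B_r>0 .
\]
Put $A_{r+1}=B_0=\infty$, with $1/\infty=0$. The closed set $U=\bigcup_i(y_i+Q)$ contains $Y+V_L$ and does not contain $0$. Therefore each $w_k$ has a zero on $\partial U$. This boundary is a staircase, made of the horizontal and vertical pieces
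\[
\{(A,B_i):\ A_i\leq A\leq A_{i+1}\},\qquad\{(A_i,B):\ B_i\leq B\leq B_{i-1}\},\qquad i=1,\ldots,r.
\]
For a function $w$ on the plane define
\begin{align*}
m_i&=\frac{w(A_i,B_i)}{A_iB_i},&
\alpha_i&=\Big(\frac1{A_i}-\frac1{A_{i+1}}\Big)\frac{w(0,B_i)}{B_i},\\
\gamma_i&=\frac{w(A_{i+1},B_i)}{A_{i+1}B_i}\quad(i<r),&
\beta_i&=\Big(\frac1{B_i}-\frac1{B_{i-1}}\Big)\frac{w(A_i,0)}{A_i},
\end{align*}
and consider the linear functionals
\[
M(w)=\sum_{i=1}^rm_i,\qquad\Lambda(w)=\sum_{i=1}^r(\alpha_i+\beta_i)+\sum_{i=1}^{r-1}\gamma_i .
\]

We claim that $M(w)\leq\Lambda(w)$ if $w$ is convex, non-negative, and has a zero on $\partial U$. Convexity along the line $B=B_i$ gives
\[
m_i\leq\Big(\frac1{A_i}-\frac1A\Big)\frac{w(0,B_i)}{B_i}+\frac{w(A,B_i)}{AB_i},\qquad A_i\leq A<\infty.
\]
Hence $m_i\leq\alpha_i+\gamma_i$ for $i<r$, and $m_i\leq\alpha_i$ if $w$ has a zero on the $i$-th horizontal piece. In the same way, $m_i\leq\beta_i+\gamma_{i-1}$ for $i>1$, and $m_i\leq\beta_i$ if $w$ has a zero on the $i$-th vertical piece. Suppose that the zero lies on a piece with index $l$. We add the inequalities
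\[
m_i\leq\alpha_i+\gamma_i\ \ (i<l),\qquad m_l\leq\alpha_l+\beta_l,\qquad m_i\leq\beta_i+\gamma_{i-1}\ \ (i>l).
\]
Each $\gamma_i$ occurs exactly once, and the claim follows.

The $y_i$ are contact points and $\Lambda$ has non-negative coefficients. Therefore
\[
M\big(\tfrac12|\cdot|^2\big)=\sum_kM(w_k)\leq\sum_k\Lambda(w_k)\leq\Lambda\big(\tfrac12|\cdot|^2\big).
\]
On the other hand,
\[
\Lambda(A^2)=\sum_{i=1}^r\Big(\frac{A_i}{B_i}-\frac{A_i}{B_{i-1}}\Big)+\sum_{i=1}^{r-1}\frac{A_{i+1}}{B_i}=\sum_{i=1}^r\frac{A_i}{B_i}=M(A^2),
\]
and likewise $\Lambda(B^2)=M(B^2)$, whereas $M(AB)=r$ and $\Lambda(AB)=r-1$. By \eqref{SKEW} we obtain $\rho\leq0$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{THM-MAIN}.}
By Lemma \ref{LEM-W} and \eqref{SQUARES}, the map $z$ is injective on $\mathcal S$. For $k\in\mathcal R$ consider the convex Lipschitz function
\[
u_k(\xi)=\max_{x\in\mathcal S}\big\{\varphi_k(x_k)+\langle z(x),\xi-x_k\rangle\big\},\qquad\xi\in\R^{d+1}.
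\]
Since $w^x_k(0)=0$ for all $x\in\mathcal S$, we have $u_k\leq\varphi_k$ on $X_k$. Thus for $x\in\mathcal S$ the maximum defining $u_k(x_k)$ is attained at $x$, and $z(x)\in\partial u_k(x_k)$. As $\mu_k$ is $L$-regular, there is a Borel set $X_k^0$ of full $\mu_k$-measure such that
\begin{equation}\label{NORMAL}
x,x'\in\mathcal S,\quad x\neq x',\quad x_k=x'_k\in X^0_k\quad\Longrightarrow\quad z(x')-z(x)\in\pm V_L\setminus\{0\}.
\end{equation}
Every optimal plan is concentrated on $\mathcal S_0=\{x\in\mathcal S:\ x_k\in X^0_k\text{ for all }k\in\mathcal R\}$.

Assume that there are two distinct optimal plans. By Lemma \ref{LEM-PARTNER}, there is a non-empty set $G\subseteq\mathcal S_0$ with the following property: for each $x\in G$ and each $k$ there is $x^{(k)}\in G\setminus\{x\}$ whose $k$-th coordinate is $x_k$. We claim that
\begin{equation}\label{STEP}
\forall x\in G\quad\exists x'\in G:\qquad z(x)-z(x')\in V_L\setminus\{0\}.
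\end{equation}
Suppose that this fails at $x$. By \eqref{NORMAL}, the vectors $y_k=z(x^{(k)})-z(x)$, $k\in\mathcal R$, then all belong to $V_L\setminus\{0\}$. By Lemma \ref{LEM-W}, they form a set $Y$ of contact points of $(w^x_k)$, and $w^x_k(y_k)=0$ for $k\in\mathcal R$. For $k\notin\mathcal R$, the function $w^x_k$ vanishes at $se$, which lies in $Y+V_L$ for large $s$. This contradicts Proposition \ref{PROP-LOWEST}, and \eqref{STEP} is proved.

Iterating \eqref{STEP}, we get a sequence $(x^n)$ in $G$ with $z(x^n)-z(x^{n+1})\in V_L\setminus\{0\}$. A subsequence converges to some $x^\infty\in\mathcal S$. Since $V_L$ is a closed convex cone and $t(z(x^n))$ is strictly decreasing,
\[
z(x^n)-z(x^\infty)\in V_L\setminus\{0\},\qquad\forall n.
\]
Each $X_k$ has slope at most $L$. So for large $n$ in the subsequence we also have $x^n_k-x^\infty_k\in H_L$ for all $k$. This contradicts Lemma \ref{LEM-TWO}. Hence the optimal plan is unique.

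Finally, let $k\in\mathcal R$ and $\xi\in X^0_k$. By \eqref{NORMAL} and Lemma \ref{LEM-TWO}, any two distinct points $x,x'$ of the compact set $\{x\in\mathcal S:x_k=\xi\}$ satisfy $x'_j-x_j\notin H_L$ for some $j\neq k$. Thus this set has no accumulation point, and it is finite. Moreover, for such $j$ the points $x_j$ and $x'_j$ cannot lie on the same $L$-graph. This gives the bound $\prod_{j\neq k}l_j$.
\hfill\qedsymbol

\section{Optimality of the slope condition}\label{SEC-SHARP}
In this section we show that \eqref{SLOPE} cannot be relaxed much, and that strict convexity is no substitute for it. The examples use minimizing sets of dimension $d+1$. Related examples of high-dimensional solutions appear in \cite{Pa1,KPS}.

\begin{theorem}\label{THM-SHARP}
In each of the following cases there are compact sets $X_k$ and probability measures $\mu_k\ll\mathcal H^d|_{X_k}$ for which \eqref{QUAD} has infinitely many solutions.
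\begin{enumerate}
\item[(i)] $N\geq3$, $L>1/\sqrt{\min\{d,N-2\}}$, and each $X_k$ lies in an affine $L$-graph.
\item[(ii)] $N\geq2$, $d=1$, and each $X_k$ lies in an affine $1$-graph.
\item[(iii)] $N=3$, $d=1$, and each $X_k$ is the boundary of a smooth strictly convex body.
\end{enumerate}
\end{theorem}

We need two lemmas.

\begin{lemma}\label{LEM-OPT}
Let $v_1,\ldots,v_N$ be convex $C^1$ functions on an open ball $D\subseteq\R^{d+1}$ with $\sum_kv_k(z)=\frac12|z|^2$. There is a concentric ball $D'$ such that, for every probability measure $\nu$ with compact support in $D'$, the plan $\lambda_\nu=(\nabla v_1,\ldots,\nabla v_N)\#\nu$ solves \eqref{QUAD} for its own marginals. Moreover, $z\#\lambda_\nu=\nu$.
\end{lemma}
\begin{proof}
We have $\sum_k\nabla v_k=\mathrm{id}$. This gives the last assertion. It also allows us to choose $D'\subseteq D$ so that $\sum_k\nabla v_k(z_k)\in D$ for all $z_1,\ldots,z_N\in D'$. Put $\varphi_k(\xi)=\sup_{z\in D}\{\langle\xi,z\rangle-v_k(z)\}$. Testing each supremum with $z(x)$ shows that \eqref{DUAL} holds on $\prod_k\nabla v_k(D')$. If $x_k=\nabla v_k(z)$ for all $k$, then each supremum is attained at $z=z(x)$, and equality holds. Hence $\lambda_\nu$ is optimal.
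\end{proof}

\begin{lemma}\label{LEM-LIN}
Let $A_1,\ldots,A_N$ be symmetric positive semi-definite matrices of size $d+1$ and rank $d$, with $\sum_kA_k=I$. Then there are marginals $\mu_k\ll\mathcal H^d$, supported in arbitrarily small neighborhoods of $0$ in the ranges of the $A_k$, for which \eqref{QUAD} has infinitely many solutions.
\end{lemma}
\begin{proof}
We use Lemma \ref{LEM-OPT} with $v_k(z)=\frac12\langle A_kz,z\rangle$. Let $\mathrm n_k$ span the kernel of $A_k$. Take a small ball $D_0$ centered at $0$ and a non-zero $\psi\in C_c^\infty(D_0)$. For small $|\eta|$, let $\nu_\eta$ be the probability measure with density
\[
|D_0|^{-1}\mathbf 1_{D_0}+\eta\,\partial_{\mathrm n_1}\cdots\partial_{\mathrm n_N}\psi .
\]
These measures are distinct, because a directional derivative of a non-zero compactly supported smooth function is non-zero. For smooth $f$ we have $\partial_{\mathrm n_k}(f\circ A_k)=0$. Integration by parts then shows that $\mu_k=A_k\#\nu_\eta$ does not depend on $\eta$. By Fubini's theorem it has a density on the range of $A_k$.
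\end{proof}

\noindent\textbf{Proof of Theorem \ref{THM-SHARP}.}
(i) Let $m=\min\{d,N-2\}$. Let $P$ be the orthogonal projection onto $\R^d\times\{0\}$, and $P'$ the one onto an $m$-dimensional subspace of it. In that subspace take the unit vectors $u_1,\ldots,u_{m+1}$ pointing to the vertices of a regular simplex, so that $\sum_ku_k=0$ and $\sum_ku_k\otimes u_k=\frac{m+1}mP'$. For $\varepsilon>0$ put
\[
A_k=\frac{(u_k+Le)\otimes(u_k+Le)}{(m+1)L^2}+\varepsilon(P-u_k\otimes u_k),\qquad k\leq m+1 .
\]
The range of $A_k$ is the $L$-graph $\{y:\ t(y)=L\langle u_k,y\rangle\}$, and
\[
I-\sum_{k=1}^{m+1}A_k=P-\frac{P'}{mL^2}-\varepsilon\sum_{k=1}^{m+1}(P-u_k\otimes u_k).
\]
Since $mL^2>1$, for small $\varepsilon$ this matrix is positive semi-definite with range $\R^d\times\{0\}$. Divide it equally among the remaining $N-m-1\geq1$ indices and apply Lemma \ref{LEM-LIN}.

(ii) Let $\tau_\pm=(1,\pm1)/\sqrt2$. Apply Lemma \ref{LEM-LIN} with $A_1=\tau_+\otimes\tau_+$ and $A_k=\tau_-\otimes\tau_-/(N-1)$ for $k\geq2$.

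(iii) For $z=(a,b)$ let $p_z(s)=s^3-as^2-bs-1$. At $z_0=(-\frac32,\frac32)$ its roots are $-2$, $-\frac12$ and $1$. Near $z_0$ they are smooth functions $s_1,s_2,s_3$ of $z$, with
\[
\sum_ks_k=a,\qquad\sum_k\frac1{s_k}=-b,\qquad\sum_k\log|s_k|=0 .
\]
Consider the curve
\[
\Gamma(s)=\Big(s+\log|s|,\ \log|s|-\frac1s\Big),\qquad\Gamma'(s)=\frac{s+1}{s^2}\,(s,1),
\]
and put $T_k=\Gamma\circ s_k$. Then $\sum_kT_k(z)=z$. Since $\nabla s_k=s_k(s_k,1)/p'_z(s_k)$, we have
\[
DT_k=\frac{s_k+1}{s_k\,p'_z(s_k)}\,(s_k,1)\otimes(s_k,1).
\]
At $z_0$ the three scalar factors equal $\frac19$, $\frac49$ and $\frac49$. Thus on a disc around $z_0$ we have $T_k=\nabla v_k$, where the $v_k$ are convex and $\sum_kv_k=\frac12|z|^2$.

The functions $r_k=\log|s_k|$ satisfy $r_3=-r_1-r_2$, and $(r_1,r_2)$ is a system of coordinates near $z_0$. In these coordinates, perturb the uniform density on a small disc by $\eta\,\partial_{r_1}\partial_{r_2}(\partial_{r_1}-\partial_{r_2})\psi$, with $\psi$ as in Lemma \ref{LEM-LIN}. The law of each $r_k$ is absolutely continuous and does not depend on $\eta$. Lemma \ref{LEM-OPT} gives infinitely many optimal plans with the same marginals, and these marginals have densities on three arbitrarily short arcs of $\Gamma$. On these arcs $\det(\Gamma',\Gamma'')=-(s+1)^2/s^4\neq0$. Hence each of them is part of the boundary of a smooth strictly convex body.
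\hfill\qedsymbol

\section{Applications}\label{SEC-APP}
We first construct uniquely minimizing costs on closed manifolds. We then turn to barycenters, and characterize the polygons on which uniqueness holds.

\subsection{Real-analytic costs on closed manifolds}
By a theorem of Whitney \cite{Wh}, every closed smooth manifold is diffeomorphic to a real-analytic submanifold of a Euclidean space. We take our manifolds in this form. A \textit{DC hypersurface} is a set which, in some chart, lies in the graph of a difference of two convex functions. In dimension one it is a point. Absolutely continuous measures vanish on all DC hypersurfaces.

\begin{theorem}\label{THM-MFD}
Let $M_1,\ldots,M_N$ be closed manifolds of dimensions $d_k\geq1$, and let $d=\max_kd_k$. There are real-analytic maps $F_k:M_k\to\R^{d+1}$, with $F_k$ depending only on $M_k$ and $d$, which have the following property. If each $\mu_k$ is a probability measure on $M_k$ vanishing on DC hypersurfaces, then \eqref{MKP} with the cost \eqref{COST-F} has a unique solution. If $d_k=d$, its conditional measures given $x_k$ have finite support for $\mu_k$-a.e.\ $x_k$.
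\end{theorem}

The maps come from the next proposition. The idea is to project the manifold to a space of the same dimension, and then to separate the sheets by a height function that vanishes to high order where they fold.

\begin{proposition}\label{PROP-FOLD}
Let $M\subseteq\R^D$ be a closed real-analytic submanifold of dimension $n\geq1$, and let $L>0$. There is a real-analytic map $F:M\to\R^{n+1}$ such that
\begin{enumerate}
\item[(i)] $F$ is injective on a Borel set whose complement is covered by countably many DC hypersurfaces;
\item[(ii)] $F(M)$ has slope at most $L$;
\item[(iii)] $F\#\mu$ is $L$-regular for every probability measure $\mu$ on $M$ vanishing on DC hypersurfaces.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $f:M\to\R^n$ be the restriction of a linear map, chosen so that $df$ is invertible at some point of each component of $M$. The function $J(x)=\det(df_x\,df_x^*)$ is analytic and non-negative. By (A1) in the Appendix, $Z=\{J=0\}$ is covered by countably many DC hypersurfaces. Since $J$ is the product of the squared singular values of $df$, and these are bounded, there is a constant $C$ with
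\begin{equation}\label{JAC}
J(x)|v|\leq C|df_x(v)|,\qquad x\in M,\ v\in T_xM .
\end{equation}
We take $F=(f,g)$ with $g=\varepsilon J^2\ell$, where the affine function $\ell:\R^D\to\R$ and the number $\varepsilon>0$ are chosen below.

(i) Cover $M\setminus Z$ by countably many open sets $U_a$ on which $f$ has an analytic inverse $\sigma_a:f(U_a)\to U_a$. For each pair $a,b$ and each component $W$ of the open set
\[
\{\xi\in f(U_a)\cap f(U_b):\ \sigma_a(\xi)\neq\sigma_b(\xi)\},
\]
consider the analytic function $\Delta=(J^2\ell)\circ\sigma_a-(J^2\ell)\circ\sigma_b$ on $W$. Its value at a fixed point of $W$ is a non-zero linear functional of $\ell$. There are countably many triples $(a,b,W)$, so we can choose $\ell$ such that none of the functions $\Delta$ vanishes identically. Remove from $M$ the set $Z$ and all the sets $\sigma_a(\{\Delta=0\})$. Then $F$ is injective on what remains, and (i) follows from (A1).

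(ii) We have $dg=\varepsilon J(2\ell\,dJ+J\,d\ell)$. By \eqref{JAC}, we can fix $\varepsilon$ so small that
\begin{equation}\label{TANGENT}
dF_x(T_xM)\subseteq H_{L/2},\qquad\forall x\in M .
\end{equation}
Suppose that (ii) fails. By compactness, there are points $x^j\to x^0$ in $M$ with $F(x^j)-F(x^0)\notin H_L$. Apply (A2) to the function $|g-g(x^0)|^2-L^2|f-f(x^0)|^2$. We obtain an analytic curve $\omega$ with $\omega(0)=x^0$ such that $F(\omega(s))-F(x^0)\notin H_L$ for small $s>0$. In particular $F\circ\omega$ is not constant, so
\[
F(\omega(s))-F(x^0)=s^mq+O(s^{m+1})
\]
for some $m\geq1$ and $q\neq0$. The derivative of this curve is $ms^{m-1}q+O(s^m)$, and \eqref{TANGENT} gives $q\in H_{L/2}$. Then $q$ lies in the interior of $H_L$, and $F(\omega(s))-F(x^0)\in H_L$ for small $s>0$. This is a contradiction.

(iii) Let $u$ be convex and Lipschitz on $\R^{n+1}$. It is a supremum of affine functions with bounded slopes. Hence, locally in a chart, $u\circ F$ becomes convex after adding a quadratic function. By (A3), there is a $\sigma$-compact set $K\subseteq M\setminus Z$ of full $\mu$-measure on which $u\circ F$ is differentiable. The set $F(K)$ has full measure for $F\#\mu$. If $x\in K$ and $z\in\partial u(F(x))$, then $x$ minimizes $u\circ F-\langle z,F\rangle$, so $d(u\circ F)_x=\langle z,dF_x\rangle$. The difference of two such subgradients is therefore orthogonal to $dF_x(T_xM)$. Since $x\notin Z$, this space is the graph of a linear function on $\R^n$, which has norm at most $L$ by \eqref{TANGENT}. Its normal line lies in $\pm V_L$.
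\end{proof}

\noindent\textbf{Proof of Theorem \ref{THM-MFD}.}
The number $L=1/(3\sqrt d)$ satisfies \eqref{SLOPE} for every $N$. Let $F_k:M_k\to\R^{d_k+1}$ be given by Proposition \ref{PROP-FOLD}. If $d_k<d$, we regard $\R^{d_k+1}$ as a subspace of $\R^d\times\{0\}$. Then Theorem \ref{THM-MAIN} applies to the sets $X_k=F_k(M_k)$ and the measures $F_k\#\mu_k$, with $\mathcal R=\{k:d_k=d\}$.

Choose $\sigma$-compact sets $E_k\subseteq M_k$ of full $\mu_k$-measure on which $F_k$ is injective. The map $F_1\times\cdots\times F_N$ is a Borel isomorphism from $\prod_kE_k$ onto $\prod_kF_k(E_k)$. It therefore induces a bijection from $\Pi(\mu_1,\ldots,\mu_N)$ onto $\Pi(F_1\#\mu_1,\ldots,F_N\#\mu_N)$. This bijection carries the cost \eqref{COST-F} to the cost in \eqref{QUAD}, and it respects conditional measures. Both assertions now follow from Theorem \ref{THM-MAIN}.
\hfill\qedsymbol

\begin{example}
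On the unit sphere $S^d\subseteq\R^{d+1}$ the cost can be written down. The injective map $F(x)=(h(x),\varepsilon t(x)^3)$ sends $S^d$ into the graphs of $\pm\varepsilon(1-|h|^2)_+^{3/2}$, whose Lipschitz constant is $3\varepsilon/2$. It is an immersion away from the equator. By Lemma \ref{LEM-REG} and Theorem \ref{THM-MAIN}, the polynomial cost $\sum_{i<j}|F(x_i)-F(x_j)|^2$ has a unique optimal plan for any number of absolutely continuous marginals when $0<\varepsilon\leq2/(9\sqrt d)$. On the circle the same holds for
\[
c(\theta_1,\ldots,\theta_N)=\sum_{i<j}\Big((\cos\theta_i-\cos\theta_j)^2+\varepsilon^2(\sin^3\theta_i-\sin^3\theta_j)^2\Big),\qquad0<\varepsilon<\frac23 .
\]
\end{example}

\subsection{Barycenters of measures on hypersurfaces}
Let $a_1,\ldots,a_N>0$ with $\sum_ka_k=1$. A \textit{barycenter} of $\mu_1,\ldots,\mu_N$ is a minimizer of $\nu\mapsto\sum_ka_kW_2^2(\mu_k,\nu)$ among probability measures with finite second moment, where $W_2$ is the quadratic Wasserstein distance. The uniqueness theorem of \cite{AC} requires one of the measures to vanish on hypersurfaces. In the following result none of them does.

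\begin{corollary}
Let $L$ satisfy \eqref{SLOPE}, let $X_k\subseteq\R^{d+1}$ be compact sets of slope at most $L$, and let $\mu_k\ll\mathcal H^d|_{X_k}$ be probability measures. Then their barycenter is unique for every choice of the weights.
\end{corollary}
\begin{proof}
We recall the argument of \cite{AC}. Put $\bar x=\sum_ka_kx_k$. Given $\nu$, glue optimal plans between $\nu$ and the $\mu_k$. This gives random vectors $y,x_1,\ldots,x_N$ with laws $\nu,\mu_1,\ldots,\mu_N$ such that
\[
\sum_ka_kW_2^2(\mu_k,\nu)=\sum_ka_k\mathbb E|x_k|^2-\mathbb E|\bar x|^2+\mathbb E|y-\bar x|^2 .
\]
Conversely, if $\nu$ is the law of $\bar x$ under any coupling of the $\mu_k$, then the left side is at most $\sum_ka_k\mathbb E|x_k|^2-\mathbb E|\bar x|^2$. Hence every barycenter is the law of $\bar x$ under a coupling that maximizes $\mathbb E|\bar x|^2$. This coupling is unique by Theorem \ref{THM-MAIN}, applied to the dilated sets $a_kX_k$, which have slope at most $L$.
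\end{proof}

\subsection{Polygons}
For polygonal sets in the plane, our two theorems combine into a necessary and sufficient condition.

\begin{corollary}
Let $X\subseteq\R^2$ be a finite union of non-degenerate closed segments and let $N\geq3$. The following are equivalent.
\begin{enumerate}
\item[(i)] Problem \eqref{QUAD} has a unique solution for all probability measures $\mu_1,\ldots,\mu_N\ll\mathcal H^1|_X$.
\item[(ii)] There is a line making an angle less than $\pi/4$ with every segment of $X$.
\end{enumerate}
In particular, the boundary of a triangle satisfies (i) if and only if the triangle is obtuse.
\end{corollary}
\begin{proof}
If (ii) holds, then after a rotation $X$ has slope at most $L$ for some $L<1$, and Theorem \ref{THM-MAIN} gives (i).

Let $\tau_j=(\cos\theta_j,\sin\theta_j)$ be the directions of the segments. Condition (ii) says that for some $\theta$ we have $\cos2(\theta_j-\theta)>0$ for all $j$. If it fails, then $0$ is a convex combination of at most three of the points $(\cos2\theta_j,\sin2\theta_j)$, by separation and Carath\'eodory's theorem. This means that $I$ is a positive combination of at most three of the matrices $\tau_j\otimes\tau_j$. Splitting one term if necessary, we obtain $N$ matrices to which Lemma \ref{LEM-LIN} applies. Translating the marginals separately does not affect uniqueness, and it places them on $X$. So (i) fails.

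Finally, the directions of the sides of a triangle divide $\R/\pi\mathbb Z$ into three arcs whose lengths are its angles. Thus (ii) holds exactly when one angle exceeds $\pi/2$.
\end{proof}

\section{Appendix}\label{SEC-APX}
The following consequence of the disintegration theorem was used in the proof of Theorem \ref{THM-MAIN}.

\begin{lemma}\label{LEM-PARTNER}
Let $X_1,\ldots,X_N$ be compact metric spaces. Suppose that two distinct measures $\lambda,\lambda'\in\Pi(\mu_1,\ldots,\mu_N)$ are concentrated on a Borel set $\mathcal S_0$. Then there is a non-empty set $G\subseteq\mathcal S_0$ such that for every $x\in G$ and $k\in\mathcal N$ there is $x'\in G\setminus\{x\}$ with $x'_k=x_k$.
\end{lemma}
\begin{proof}
Let $\lambda-\lambda'=\sigma^+-\sigma^-$ be the Jordan decomposition. The measures $\sigma^\pm$ are non-zero, they have the same marginals $\nu_k$, and they are concentrated on disjoint Borel sets $G_0^\pm\subseteq\mathcal S_0$. For each $k$ write $\sigma^\pm=\int\sigma^\pm_{k,\xi}\,d\nu_k(\xi)$, where $(\sigma^\pm_{k,\xi})_{\xi\in X_k}$ is a Borel family of probability measures concentrated on the fibers $\{x_k=\xi\}$. Define inductively the Borel sets
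\[
G^\pm_{n+1}=\big\{x\in G^\pm_n:\ \sigma^\mp_{k,x_k}(G^\mp_n)=1\text{ for all }k\in\mathcal N\big\}.
\]
If $G_n^\mp$ has full $\sigma^\mp$-measure, then $\sigma^\mp_{k,\xi}(G^\mp_n)=1$ for $\nu_k$-a.e.\ $\xi$. Since $\nu_k$ is also the $k$-th marginal of $\sigma^\pm$, it follows by induction that each $G^\pm_n$ has full $\sigma^\pm$-measure. The same is true of $G^\pm=\bigcap_nG^\pm_n$. For $x\in G^\pm$ we have $\sigma^\mp_{k,x_k}(G^\mp)=1$, so $G^\mp$ contains a point with $k$-th coordinate $x_k$. As $G^+$ and $G^-$ are disjoint, we may take $G=G^+\cup G^-$.
\end{proof}

We close with the three classical facts used in Proposition \ref{PROP-FOLD}.
\begin{enumerate}
\item[(A1)] The zero set of a real-analytic function on a connected manifold, if the function is not identically zero, is covered by countably many DC hypersurfaces. Indeed, in a chart each zero lies in one of the smooth hypersurfaces $\{\partial^\alpha\psi=0,\ \nabla\partial^\alpha\psi\neq0\}$, where $\psi$ is the function. A smooth hypersurface is a countable union of DC hypersurfaces.
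\item[(A2)] (Curve selection lemma, \cite{Lo}.) Let $\psi$ be real-analytic on a real-analytic manifold $M$, and let $x^0$ lie in the closure of $\{\psi>0\}$. Then there is an analytic curve $\omega:(-1,1)\to M$ with $\omega(0)=x^0$ and $\psi(\omega(s))>0$ for $0<s<1$.
\item[(A3)] (Zaj\'\i\v cek, \cite{Za}.) The set where a finite convex function on an open convex subset of $\R^n$ is not differentiable is covered by countably many DC hypersurfaces.
\end{enumerate}

\end{document}
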